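\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\NN}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\Fan}{\mathcal F_{\mathrm{an}}}
\newcommand{\Fent}{\mathcal F_{\mathrm{ent}}}
\newcommand{\LL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}

\title{Generic identifiability of additive nonlinear networks\\ without vertex-disjoint paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identifiability of networks with unknown nonlinear edge functions when only some nodes are excited and only some are measured. The model is additive, and each edge function acts on one delayed output and vanishes at zero. The digraph, which may have cycles, and the delays are known. We replace the vertex-disjoint path condition of Vizuete and Hendrickx by a much weaker domination condition. Together with elementary requirements on the excited and measured nodes, it is necessary for the existence of a single identifiable network of analytic nonlinear functions, and sufficient for the identifiability of an open dense set of them. Under the same conditions, we prove that almost every polynomial network, with sufficiently large degrees sharing a sufficiently large prime factor, is identifiable among all networks of entire functions. The domination condition is automatic when all the delays are equal. In that case, in these generic senses, a fully measured acyclic network is identified by exciting its sources, and a fully measured strongly connected network by exciting one node.
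\end{abstract}

\section{Introduction}

The local dynamics of a network can often be learned only from experiments on the whole system, with a limited number of actuators and sensors. Identifiability conditions tell us where these devices must be placed. For linear dynamics, such conditions involve vertex-disjoint paths \cite{HGB}, and every node must be excited or measured \cite{BGH}. For nonlinear edge functions and full excitation, it is enough to measure the sinks, or one node in each sink component when there are cycles \cite{VHstatic,VHfull}.

Partial excitation was considered by Vizuete and Hendrickx in \cite{VH}, which is the starting point of this paper. They study directed acyclic graphs (DAGs) in which each excitation reaches each node with a single total delay. Sources are excited, sinks are measured, and every other node is excited or measured. Their main theorem gives identifiability, under a rank assumption on the edge functions, if the in-neighbors of each node are reached by vertex-disjoint paths from excited nodes. A node with $\Delta$ in-neighbors then calls for $\Delta$ actuators. In \cite{VHpath}, the same authors extend this sufficient condition to fully measured non-additive DAGs, prove that it is necessary for polynomial non-additive models, and show that it is not necessary for the additive model. Vanelli and Hendrickx \cite{VaH} need no disjoint paths for generic local identifiability in a different model, where the nonlinearity is known and only scalar weights are unknown.

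Without disjoint paths, several in-neighbors of a node may be driven by a single scalar signal $z$. Identifiability then depends on the equation $\sum_j g_j(P_j(z))=0$, where the $P_j$ are known and the $g_j$ are unknown, and no rank argument on the Jacobian applies. For two polynomials $P_1,P_2$, this equation was studied by Hansen and Shapiro \cite{HS} and, for transcendental meromorphic $g_j$, solved by Lysenko \cite{Ly}, following earlier work of Flatto. The case where the $g_j$ are multiples of one polynomial is considered in \cite{KMMM}. We need any number of terms, unrelated entire functions $g_j$, and polynomials $P_j$ generated by a network.

In this paper, we allow arbitrary digraphs and positive delays. First, we give two necessary conditions: an elementary one on the excited and measured nodes, and a domination condition. Next, we extend the reduction to full measurement of \cite{VH} to digraphs with cycles. Our main result, Theorem~\ref{thm:main}, states that under these two conditions almost every polynomial network is identifiable among all networks of entire functions, provided the degrees exceed an explicit bound and share a prime factor larger than $\Delta(\Delta-1)$, where $\Delta$ is the maximum in-degree. Theorem~\ref{thm:open} states that the same conditions give an open dense set of identifiable networks, also among real analytic functions. Both results cover networks in which arbitrarily many in-neighbors of a node are separated from all the excitations by one node. Finally, we show that Theorem~\ref{thm:main} needs degrees that grow with $\Delta$, and that it fails if entire functions are replaced by real analytic ones.

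\section{Problem formulation}

\subsection{Model class}

Let $G=(V,E)$ be a weakly connected digraph with $n\ge2$ nodes and no self-loops or multiple edges. Let $\NN_i$ be the set of in-neighbors of $i$, and $\Delta=\max_i|\NN_i|$. We use the model of \cite{VH}:
\begin{equation}\label{eq:model}
y_i^k=\sum_{j\in\NN_i}f_{i,j}\big(y_j^{k-m_{i,j}}\big)+u_i^{k-1},\qquad i\in V,
\end{equation}
where $k$ is the time and the delays $m_{i,j}$ are positive integers. The digraph and the delays are known. An \emph{identification pattern} consists of a set $\NN^e$ of excited nodes and a set $\NN^m$ of measured nodes, and $u_i=0$ for $i\notin\NN^e$. As in \cite{VHfull}, the system starts at rest: $u_i^k=0$ for $k<0$ and $y_i^k=0$ for $k\le0$. Each output is therefore a function of finitely many input values, even if $G$ has cycles.

\subsection{Identifiability}

\begin{definition}[Classes of functions]
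The class $\Fan$ consists of the real analytic functions $f:\R\to\R$ that satisfy $f(0)=0$ and are not linear. The class $\Fent\subset\Fan$ consists of those whose Taylor series converges on all of $\R$, that is, those that extend to entire functions.
\end{definition}

The functions in \cite{VH} are described both as analytic on $\R$ and as having a Taylor series that converges everywhere, so we treat both classes. The class $\F_{Z,NL}$ of \cite{VH} also requires surjectivity, which we discuss in Remark~\ref{rem:surj}.

\begin{definition}[Identifiability]
A \emph{network} in a class $\F$ is a family $\{f\}$ of edge functions $f_{i,j}\in\F$. Two networks are \emph{equivalent} if they produce the same outputs at the measured nodes for all inputs. A network is \emph{identifiable in $\F$} if no other network in $\F$ is equivalent to it.
\end{definition}

We use two notions of genericity. A \emph{polynomial network with degrees $d_{i,j}$} has edge functions of these degrees without constant terms, and \emph{almost every} refers to Lebesgue measure on their coefficients. The competing networks need not be polynomial. For topological statements, $\Fent$ carries the topology of uniform convergence on compact subsets of $\C$, and $\Fan$ that of $C^1$ convergence on compact subsets of $\R$.

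\section{Necessary conditions for identifiability}

Throughout this section, $\F$ is $\Fan$ or $\Fent$. The first condition adapts \cite[Lemma~1 and Proposition~1]{VH} to general digraphs. Paths of length zero are allowed.
\begin{itemize}
\item[(C1)] Every node is excited or measured, can be reached from an excited node, and can reach a measured node.
\end{itemize}

\begin{proposition}\label{prop:C1}
If \textup{(C1)} fails, no network is identifiable in $\F$.
\end{proposition}
\begin{proof}
If a node cannot be reached from $\NN^e$, the tail of any edge incident to it has zero output. If a node cannot reach $\NN^m$, the head of any edge incident to it influences no measurement. In both cases we can double the function of that edge. Otherwise, some node $v$ is neither excited nor measured, and it has an incoming edge. Double its incoming functions and replace each outgoing function $f(x)$ by $f(x/2)$. This changes only the output of $v$.
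\end{proof}

For the second condition we use the unfolding in time introduced in \cite{VHfull}, with an additional root.

\begin{definition}[Unfolded digraph and domination]
The digraph $U$ has a root $o$ and vertices $(v,t)$, for $v\in V$ and integers $t\ge1$, called \emph{copies} of $v$. Its edges are $(w,t+m_{v,w})\to(v,t)$ for $w\in\NN_v$, and $o\to(v,t)$ for $v\in\NN^e$. A vertex $a$ \emph{dominates} a vertex $x$ if every path from $o$ to $x$ contains $a$. We write $S_i=\{(j,m_{i,j}):j\in\NN_i\}$.
\end{definition}

For a fixed time $k$, the vertex $(v,t)$ carries the signal $y_v^{k-t}$, and the edge $o\to(v,t)$ carries $u_v^{k-t-1}$. The digraph $U$ is acyclic, and under (C1) all its vertices can be reached from $o$. We call in-neighbors in $U$ \emph{predecessors}. Every vertex dominates itself, and if $a$ dominates $x\ne a$, it dominates every predecessor of $x$. By induction, if $a\neq o$ dominates $x$, the signal of $x$ is a function of the signal of $a$, built from the edge functions by finitely many sums and compositions.
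\begin{itemize}
\item[(C2)] For every node $i$, each vertex of $S_i$ has a predecessor that is not dominated by any vertex of $S_i$.
\end{itemize}
An excited in-neighbor always meets this requirement, since $o$ is one of its predecessors.

\begin{proposition}\label{prop:C2}
If \textup{(C1)} holds and \textup{(C2)} fails, no network is identifiable in $\F$.
\end{proposition}
\begin{proof}
Suppose that every predecessor of $(j,m_{i,j})$ is dominated by a vertex of $S_i$. Then $j$ is not excited, and the dominating vertices differ from $(j,m_{i,j})$ because $U$ is acyclic. Hence, for all times and inputs,
\[
y_j^{k-m_{i,j}}=\sum_{\ell\in\NN_i\setminus\{j\}}h_\ell\big(y_\ell^{k-m_{i,\ell}}\big),
\]
where each $h_\ell$ is zero or is built from edge functions by sums and compositions. Replace $f_{i,j}(x)$ by $f_{i,j}(x)+\lambda x$ and each $f_{i,\ell}$ by $f_{i,\ell}-\lambda h_\ell$. The original trajectories still satisfy \eqref{eq:model}, so the two networks are equivalent. Each modified function is linear for at most one $\lambda$, so some $\lambda\ne0$ keeps the network in $\F$.
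\end{proof}

\section{Full measurement equivalence}

The next result extends \cite[Proposition~3]{VH} to digraphs with cycles. The last step of the proof follows the periodicity argument of \cite{VHstatic,VHfull}.

\begin{proposition}\label{prop:full}
Under \textup{(C1)}, equivalent networks in $\Fan$ have the same outputs at all the nodes.
\end{proposition}
\begin{proof}
Let $M\supseteq\NN^m$ be the set of nodes where the outputs of $\{f\}$ and $\{\tilde f\}$ agree for all times and inputs, and suppose $M\ne V$. By (C1), some edge enters $M$ from outside. Choose such an edge $j\to i$ with the smallest delay. The node $j$ is not measured, so it is excited. Any other walk from $j$ to $i$ has at least two edges, one of which enters $M$, so its total delay exceeds $m_{i,j}$.

Thus, for $k>m_{i,j}$, the input $x=u_j^{k-m_{i,j}-1}$ reaches $y_i^k$ only through this edge, and
\[
f_{i,j}(x+F)+R=\tilde f_{i,j}(x+\tilde F)+\tilde R.
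\]
Here $x+F$ and $x+\tilde F$ are the two outputs of $j$ at time $k-m_{i,j}$, and $F,\tilde F,R,\tilde R$ are continuous functions of the other inputs that vanish at zero. Setting those inputs to zero gives $f_{i,j}=\tilde f_{i,j}$. Differentiating in $x$ then shows that every value of $F-\tilde F$ belongs to the group of periods of $f_{i,j}'$. This group is discrete, since $f'_{i,j}$ is continuous and not constant. Hence $F=\tilde F$ and $j\in M$, a contradiction.
\end{proof}

\section{Identifiability conditions for general digraphs}

\subsection{Generic identifiability}

Only a finite part of $U$ is needed. Let $\bar m$ be the largest delay and $K=(n+1)\bar m$. Let $H_i$ be the union of the paths from $o$ to $S_i$ whose vertices $(v,t)$ all satisfy $t\le K$. Let $\mu\le K$ be the largest number of copies of one node in one $H_i$. In the setting of \cite[Theorem~1]{VH}, we have $\mu=1$.

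\begin{definition}[Admissible degrees]
The degrees $d_{i,j}$ are \emph{admissible} if they are all at least $4\mu\Delta^2$ and are all divisible by one prime $p>\Delta(\Delta-1)$.
\end{definition}

If all the edges have the same degree $d$, the inadmissible values of $d$ form a set of density zero.

\begin{theorem}[Almost every polynomial network]\label{thm:main}
If \textup{(C1)} and \textup{(C2)} hold and the degrees are admissible, then every polynomial network with these degrees, outside a closed set of coefficients of measure zero, is identifiable in $\Fent$. If one of the two conditions fails, no network is identifiable in $\Fent$.
\end{theorem}

\begin{theorem}[An open dense set of networks]\label{thm:open}
Let $\F$ be $\Fan$ or $\Fent$. The following statements are equivalent:
\begin{enumerate}
\item Some network is identifiable in $\F$.
\item Conditions \textup{(C1)} and \textup{(C2)} hold.
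\item The networks identifiable in $\F$ contain an open dense subset of $\F^E$.
\end{enumerate}
\end{theorem}

The graph hypotheses of \cite[Theorem~1]{VH} imply (C1) and (C2). Indeed, one of the vertex-disjoint paths ends at $j\in\NN_i$ and avoids the other in-neighbors of $i$. Its lift to $U$ reaches a predecessor of $(j,m_{i,j})$ without meeting $S_i$. Our exceptional sets are not defined by the rank assumption of \cite{VH}, so that assumption remains a separate test for an individual network.

The proofs take three steps. We reduce the problem to a functional equation in one variable, and we construct an open set of networks for which it has only the zero solution. We then show that the polynomial networks with a nonzero entire solution form, away from an algebraic hypersurface, an analytic set. Until the end of Section~\ref{sec:ae}, we assume (C1) and (C2).

\subsection{Reduction to one variable}

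Fix a node $i$ with $q=|\NN_i|\ge1$, and write $H=H_i$ and $S=S_i$.

\begin{lemma}\label{lem:finite}
The vertices of $S$ and their predecessors belong to $H$, and \textup{(C2)} remains true for $S$ when domination is taken in $H$.
\end{lemma}
\begin{proof}
Take a path in $U$ from $o$ to one of these vertices. If it has a vertex $(v,t)$ with $t>\bar m$, the last such vertex satisfies $t\le2\bar m$. Replace the part before it by the lift of a shortest path of $G$ from $\NN^e$ to $v$. The new vertices have times in $(\bar m,K]$, so they are not in $S$. We obtain a path in $H$ with the same end that meets no additional vertex of $S$.
\end{proof}

From now on, domination refers to $H$. Fix $k>K$ and set to zero the inputs that are not carried by edges of $H$. A predecessor of a vertex of $H$ that lies outside $H$ receives none of the remaining inputs, so its signal is zero. To each edge of $H$ leaving $o$ we assign a \emph{probing polynomial} without constant term, and we use its value at a common point $z$ as the input. Then $H$ is a static network in which the root has signal $z$. Let $\phi_x(z)$ be the signal of the vertex $x$.

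Let $\{\tilde f\}$ be equivalent to $\{f\}$, and put $g_a=f_{i,j}-\tilde f_{i,j}$ for $a=(j,m_{i,j})$. For real probing polynomials, Proposition~\ref{prop:full} gives
\begin{equation}\label{eq:rel}
\sum_{a\in S}g_a(\phi_a(z))=0,\qquad g_a(0)=0.
\end{equation}
For entire functions, this identity extends to $z\in\C$. A network is therefore identifiable in $\Fan$ (in $\Fent$) if, for each $i$, some real probing polynomials make $g=0$ the only real analytic (entire) solution of \eqref{eq:rel}.

\subsection{An open set of identifiable networks}

\begin{lemma}[Interpolation data]\label{lem:data}
Let $\rho>0$. One can prescribe real values and first derivatives of each edge function and each probing polynomial, at no more than $2\mu\Delta^2$ real points of modulus greater than $\rho$, so that the following holds. There are an integer $N$ and real numbers $z_{b,\beta},\omega_{b,\beta}$, for $b\in S$ and $1\le\beta\le N$, such that all functions with these data satisfy
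\begin{equation}\label{eq:data}
\begin{aligned}
\phi_b(z_{b,\beta})&=\omega_{b,\beta},&\phi_b'(z_{b,\beta})&=1,\\
\phi_a(z_{b,\beta})&\in\{\omega_{a,1},\dots,\omega_{a,N}\},\quad&\phi_a'(z_{b,\beta})&=\tfrac1{8q}\qquad(a\in S\setminus\{b\}).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Identify $S$ with $\{1,\dots,q\}$. Take a prime $N$ with $q\le N\le2q$ and a set $Z$ of $qN$ distinct real numbers $z_{b,\beta}$. For $a\in S$, define $\lambda_a:Z\to\{1,\dots,N\}$ by
\[
\lambda_a(z_{b,\beta})\equiv\beta+b(a-b)\pmod N.
\]
Different points of $Z$ give different affine functions of $a$ over $\mathbb Z/N\mathbb Z$, and two such functions agree in at most one point. Hence $(\lambda_a,\lambda_{a'})$ is injective on $Z$ whenever $a\ne a'$.

At first, we choose a separate polynomial for each edge of $H$, with constant terms allowed. Say that a vertex $x$ has \emph{type} $a\in S$ if $a$ dominates $x$ and $\phi_x$ has the same level sets on $Z$ as $\lambda_a$. In topological order, we ensure that $\phi_x'$ has no zero on $Z$, and that $\phi_x$ is injective on $Z$ or $x$ has a type. This is true for the root.

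If $x\notin S$, use linear functions with generic slopes on its incoming edges. Then $\phi_x'$ has no zero on $Z$, and $\phi_x$ separates two points of $Z$ exactly when some predecessor does. If all the predecessors have one type $a$, so does $x$. Otherwise, one predecessor is injective or two have different types, and $\phi_x$ is injective.

If $x=a\in S$, Lemma~\ref{lem:finite} gives a predecessor $x'$ that is not dominated by any vertex of $S$. It has no type, so $\phi_{x'}$ is injective on $Z$, with nonzero derivative. Put the zero function on the other incoming edges. By Hermite interpolation on the edge $x'\to a$, we can prescribe $\phi_a$ and $\phi_a'$ freely on $Z$. We take $\phi_a=\lambda_a$ and the derivatives in \eqref{eq:data}. Then $a$ has type $a$. At the end, \eqref{eq:data} holds with $\omega_{a,\beta}=\beta$.

It remains to make the copies of each edge of $G$ compatible. Add a constant $\gamma_x$ to the signal of each vertex, including the root. This is achieved by replacing the function $f$ on each edge $x'\to x$ by $f(\cdot-\gamma_{x'})+\gamma_x/\nu_x$, where $\nu_x$ is the in-degree of $x$ in $H$. It preserves \eqref{eq:data}, with translated $z_{b,\beta}$ and $\omega_{b,\beta}$. Choose the constants so that the sets $\phi_x(Z)+\gamma_x$ are pairwise disjoint and avoid $[-\rho,\rho]$.

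By the chain rule, \eqref{eq:data} depends only on the values and first derivatives of each function on the set attached to the tail of its edge. Different copies of an edge of $G$ have different tails, so their data lie at different points. Each function has at most $\mu qN\le2\mu\Delta^2$ such points.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contr}
Let $\phi_a$, $a\in S$, be polynomials satisfying \eqref{eq:data}. For all real functions sufficiently close to them in the $C^1$ norm on a fixed real neighborhood of the points $z_{b,\beta}$, equation \eqref{eq:rel} has no nonzero real analytic solution. For all complex polynomials sufficiently close to them on a fixed complex neighborhood of these points, it has no nonzero entire solution.
\end{lemma}
\begin{proof}
Let $D(z,r)$ be the closed interval, or the closed disc, with center $z$ and radius $r$. Choose a small $\varepsilon>0$ such that $|\phi_b'-1|<1/4$ and $|\phi_a'|<1/(4q)$, for $a\ne b$, on every $D(z_{b,\beta},2\varepsilon)$. Consider perturbations, still denoted by $\phi_a$, that keep these inequalities and move the values at the points $z_{b,\beta}$ by less than $\varepsilon/2$.

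For $y\in D(\omega_{b,\beta},\varepsilon)$, the map $z\mapsto z-\phi_b(z)+y$ is a contraction of $D(z_{b,\beta},2\varepsilon)$ into itself. Its fixed point $z$ satisfies $\phi_b(z)=y$. For $a\ne b$, the value $\phi_a(z)$ lies within $\varepsilon/2+\varepsilon/(2q)\le\varepsilon$ of some $\omega_{a,\beta'}$.

Let $g$ solve \eqref{eq:rel}, and let $M$ be the maximum of $|g_b'(y)|$ over all $b$, $\beta$ and $y\in D(\omega_{b,\beta},\varepsilon)$. Differentiate \eqref{eq:rel} at the point $z$ associated with a maximizer. This gives $\frac34M\le\frac{q-1}{4q}M$, so $M=0$. By analyticity each $g_a$ is constant, hence zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Propositions~\ref{prop:C1} and~\ref{prop:C2} show that 1) implies 2), and 3) clearly implies 1). Assume 2). Let $O_i$ be the interior of the set of networks for which some real probing polynomials leave \eqref{eq:rel} with no nonzero real analytic solution. It suffices to show that each $O_i$ is dense.

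Any network can be approximated by polynomials $f_{v,w}$ without constant terms. Fix $\rho\ge1$ and take the data of Lemma~\ref{lem:data} at points of modulus greater than $2\rho$. For each integer $L\geq1$, Hermite interpolation gives a polynomial $r_L$, of degree bounded independently of $L$, such that $f_{v,w}(x)+x^Lr_L(x)$ has these data. The coefficients of $r_L$ are $O(L(2\rho)^{-L})$. Hence $x^Lr_L(x)$ and its derivative tend to zero uniformly on the disc $|x|\le\rho$.

Fix a large $L$ and probing polynomials with the prescribed data, so that \eqref{eq:data} holds. Finally, add to each edge function a small multiple of a higher odd power of $x$, which makes it nonlinear and surjective. The $\phi_a$ depend continuously on the edge functions, so the resulting network is in $O_i$ by Lemma~\ref{lem:contr}. Since $\rho$ was arbitrary, $O_i$ is dense.
\end{proof}

\subsection{Analytic continuation of solutions}\label{sec:cont}

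The unknowns of \eqref{eq:rel} range over an infinite-dimensional space, so one good choice of coefficients does not by itself imply that almost every choice is good. We now establish the continuation property that closes this gap. This subsection concerns only polynomials, and its notation is independent of the network. We use the transformations that permute the fibers of a polynomial near infinity, as is done for two terms in \cite{Ly}.

Fix a prime $p$ and put $\tau=2\pi\ii/p$. Call a map \emph{normalized} if, for large $\re s$, it has the form $s+\epsilon(e^{-s})$ with $\epsilon$ holomorphic near $0$ and $\epsilon(0)=0$. Compositions, inverses and conjugates by translations of normalized maps are normalized.

Let $P$ be a complex polynomial with leading coefficient $\alpha$ and positive degree $D$ divisible by $p$. Then $P(e^s)=\alpha e^{D\chi(s)}$ for a unique normalized map $\chi$. We call $\sigma=\chi^{-1}\circ(\chi+\tau)$ the \emph{rotation} of $P$. The map $\sigma-\tau$ is normalized, $P(e^{\sigma(s)})=P(e^s)$, and the $p$-th iterate is $\sigma^p(s)=s+2\pi\ii$. The classical averaging of Bochner gives a normalized map
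\begin{equation}\label{eq:b}
b=\frac1p\sum_{l=0}^{p-1}(\sigma^l-l\tau)\qquad\text{with}\qquad b\circ\sigma=b+\tau.
\end{equation}

Consider such polynomials $P_1,\dots,P_q$, with degrees $D_j$, with $P_j(0)=0$, and with pairwise distinct rotations $\sigma_j$. Assume $p>q(q-1)$. For $j\ne k$ and $t=e^{-s}$, write $\sigma_k-\sigma_j=\gamma_{jk}t^{n_{jk}}(1+O(t))$, where $\gamma_{jk}\ne0$ and $n_{jk}\ge1$. By the definition of $b$,
\begin{equation}\label{eq:diff}
b_k-b_j=\beta_{jk}t^{n_{jk}}+O(t^{n_{jk}+1}).
\end{equation}
Comparing coefficients in $b_k\circ\sigma_k-b_j\circ\sigma_j=b_k-b_j$ gives $\gamma_{jk}=\beta_{jk}(1-e^{-n_{jk}\tau})$. Hence $\beta_{jk}\ne0$ and $p\nmid n_{jk}$. We call a family of such tuples \emph{regular} if it is compact and all $D_j$ and $n_{jk}$ are constant on it.

\begin{lemma}[Separating functions]\label{lem:gauge}
There are $r_0\in\R$ and continuous functions $\psi_j:\C\to[r_0,\infty)$, with $\psi_j(0)=r_0$, such that:
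\begin{enumerate}
\item[(i)] $\psi_j(y)-D_j^{-1}\log(1+|y|)$ is bounded.
\item[(ii)] $\psi_j$ and $\psi_j\circ P_j$ are nondecreasing along rays from $0$, and $\psi_j$ increases strictly along them where $\psi_j>r_0$.
\item[(iii)] If $\psi_j(y)>r_0$, there is $z$ with $P_j(z)=y$, $P_j'(z)\ne0$ and $\psi_k(P_k(z))<\psi_j(y)$ for all $k\ne j$.
\end{enumerate}
The number $r_0$ and the bound in \textup{(i)} can be chosen uniformly on a regular family.
\end{lemma}

The first step of the proof adapts the link between tropical independence and nonlinear Perron--Frobenius theory \cite{AGG}.

\begin{proof}
If $q=1$, take $\Psi_1(w)=\re w$ and go to Step~3. Otherwise, let $a_0$ be large. The constants implicit in $O(\cdot)$ do not depend on $a_0$.

\emph{Step 1: local weights.} Fix $a\in\C$ with $\re a\ge a_0$. For $l\in\mathbb Z/p\mathbb Z$, put
\[
x_j(l)=\re b_j(a+l\tau),\qquad \delta_{jk}=|\beta_{jk}|e^{-n_{jk}\re a}.
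\]
We claim that there is $c=c(a)\in\R^q$, with $|c_j|=O(e^{-a_0})$, such that for each $j$ some $l$ satisfies
\begin{equation}\label{eq:weights}
c_k+x_k(l)-x_j(l)+\eta\delta_{jk}<c_j\qquad\text{for all }k\ne j.
\end{equation}
Here $\eta\in(0,1)$ depends only on $p$. It is chosen so that no interval of length $4\eta$ contains the real parts of three vertices of a regular $p$-gon inscribed in the unit circle. Such an $\eta$ exists by compactness, since three distinct points of a circle are never collinear.

By \eqref{eq:diff} and $p\nmid n_{jk}$, for large $a_0$ the $p$ numbers $(x_k(l)-x_j(l))/\delta_{jk}$ lie within $\eta$ of the real parts of the vertices of such a polygon. Hence, for any $c\in\R^q$ and any pair $\{j,k\}$, the inequality
\[
|c_k+x_k(l)-c_j-x_j(l)|\le\eta\delta_{jk}
\]
holds for at most two values of $l$. Since $p>q(q-1)$, some $l$ satisfies none of these inequalities. For this $l$, the index $j$ maximizing $c_j+x_j(l)$ satisfies \eqref{eq:weights}. In terms of the continuous map
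\[
T(c)_j=\min_l\max_{k\ne j}\big(c_k+x_k(l)-x_j(l)+\eta\delta_{jk}\big),
\]
this says that every $c$ has a coordinate with $T(c)_j<c_j$.

We have $|T(c)_j-\max_{k\ne j}c_k|\le A$ with $A=O(e^{-a_0})$. Moreover, $c_j+\max_{k\ne j}c_k$ lies between $\min c+\max c$ and $2\max c$. With $\osc c=\max c-\min c$, it follows that
\[
\osc\tfrac12\big(c+T(c)\big)\le\tfrac12\osc c+A.
\]
Thus $c\mapsto\frac12(c+T(c))$, followed by subtraction of the mean, preserves the compact convex set $\{c:\sum_jc_j=0,\ \osc c\le2A\}$. By Brouwer's theorem it has a fixed point. At that point all the differences $T(c)_j-c_j$ are equal. One is negative, so all are, which proves the claim. Since $T$ depends on $a$ only modulo $\tau$, we can choose $c(a+\tau)=c(a)$.

\emph{Step 2: gluing.} Put $\kappa=\eta/8$ and
\[
\Psi_j(w)=\re w+\inf_{\re a\ge a_0}\big(c_j(a)+\kappa|w-a|\big).
\]
The infimum is $\tau$-periodic and $\kappa$-Lipschitz in $w$. For $\re w\ge a_0$ it is $O(e^{-a_0})$, and comparison with $a=w$ shows that it can be restricted to $|a-w|=O(e^{-a_0})$. We claim that, for each $j$ and each $s_0$ with $\re s_0\ge a_0+1$, some iterate $s=\sigma_j^l(s_0)$ satisfies
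\begin{equation}\label{eq:win}
\Psi_k(b_k(s))<\Psi_j(b_j(s_0))\qquad\text{for all }k\ne j.
\end{equation}

Let $w=b_j(s_0)$. On the restricted range of $a$, the numbers $\delta_{jk}$ have a positive lower bound. We can therefore choose $a$ in this range that attains the infimum defining $\Psi_j(w)$ up to $\frac\eta4\min_{k\ne j}\delta_{jk}$. Take $l\in\{0,\dots,p-1\}$ from \eqref{eq:weights} and $s=\sigma_j^l(s_0)$. By \eqref{eq:b}, $b_j(s)=w+l\tau$, so $|s-a-l\tau|=O(e^{-a_0})$. For large $a_0$, \eqref{eq:diff} then shows that $\xi_k=b_k(s)-b_j(s)$ satisfies
\[
|\xi_k|\le2\delta_{jk},\qquad\re\xi_k\le x_k(l)-x_j(l)+\tfrac\eta4\delta_{jk}.
\]
Using periodicity and \eqref{eq:weights}, we obtain
\begin{align*}
\Psi_k(b_k(s))=\Psi_k(w+\xi_k)&\le\re w+\re\xi_k+c_k(a)+\kappa|w-a|+\kappa|\xi_k|\\
&<\re w+c_j(a)+\kappa|w-a|-\tfrac\eta2\delta_{jk}<\Psi_j(w).
\end{align*}

\emph{Step 3: return to the plane.} For large $|y|$, define
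\[
\psi_j(y)=\min\{\Psi_j(b_j(s)):P_j(e^s)=y\}.
\]
Modulo $2\pi\ii$, the solutions $s$ are the $D_j$ determinations of $\chi_j^{-1}(D_j^{-1}\log(y/\alpha_j))$. Hence $\psi_j$ is continuous and equals $D_j^{-1}\log|y|+O(1)$. Derivatives of normalized maps tend to $1$, and $\Psi_j(w)-\re w$ is $\frac18$-Lipschitz. So each of the $D_j$ functions in the minimum increases strictly along rays, far from $0$, and so does $\psi_j$. The same holds for $\psi_j\circ P_j$, because the solutions for $y=P_j(e^{s'})$ are $\chi_j^{-1}(\chi_j(s')+2\pi\ii\nu/D_j)$, $\nu\in\mathbb Z$. Applying \eqref{eq:win} to a minimizer $s_0$ and taking $z=e^s$ gives (iii) for large $|y|$.

Choose $r_0$ larger than the values of the $\psi_j$ and $\psi_j\circ P_j$ on the bounded regions not covered by these statements. Replace $\psi_j$ by $\max(\psi_j,r_0)$, and set it equal to $r_0$ on the disc where it was undefined. This gives (i)--(iii). On a regular family, the $\alpha_j$ and $\beta_{jk}$ are bounded away from zero, so all the estimates are uniform.
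\end{proof}

\begin{lemma}[Continuation]\label{lem:ext}
For each regular family there is $R>0$ with the following property. Let $(P_1,\dots,P_q)$ be in the family, let $h$ be entire, and let $g_1,\dots,g_q$ be holomorphic for $|y|<R$. If $\sum_jg_j\circ P_j=h$ near $0$, then all the $g_j$ extend to entire functions.
\end{lemma}
\begin{proof}
For $r>r_0$, the sets $W_j(r)=\{\psi_j<r\}$ are bounded, open and star-shaped about $0$. Choose $R$ so that all the $W_j(r_0+1)$ lie in the disc $|y|<R$, throughout the family. Let $r^*$ be the supremum of the $r$ such that every $g_j$ extends to $W_j(r)$, and suppose $r^*<\infty$. Then each $g_j$ extends to $W_j(r^*)$. The equation holds on $\bigcap_jP_j^{-1}(W_j(r^*))$, because this open set is star-shaped by (ii).

Let $\psi_j(y)=r^*$. By (iii), $P_j$ has a local inverse $\zeta$ on a disc around $y$ such that $P_k\circ\zeta$ takes values in $W_k(r^*)$ for all $k\ne j$. The function
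\[
h\circ\zeta-\sum_{k\ne j}g_k\circ P_k\circ\zeta
\]
is holomorphic on this disc and equals $g_j$ on its intersection with $W_j(r^*)$. Since $[0,y)\subset W_j(r^*)$ by (ii), the function $g_j$ continues along $[0,y]$.

The points to which $g_j$ continues along a segment from $0$ form an open set, its Mittag-Leffler star, on which the continuation is holomorphic and single-valued. This star contains the compact set $\{\psi_j\le r^*\}$, and hence $W_j(r)$ for some $r>r^*$. As this holds for every $j$, we have a contradiction.
\end{proof}

\subsection{Identifiability of almost every polynomial network}\label{sec:ae}

We return to $H$ and $S$. Fix admissible degrees with their prime $p$, and give the probing polynomials any one of these degrees. Let $\theta$ be the vector of all edge and probing coefficients, now allowed to be complex.

The dominators of a vertex are linearly ordered. Hence the vertices that dominate at least one vertex of $S$ form a tree rooted at $o$, in which $c$ is a \emph{child} of its last dominator $v\ne c$. By Lemma~\ref{lem:finite}, no vertex of $S$ dominates another one. Thus the leaves are exactly the vertices of $S$, and every inner vertex has at most $\Delta$ children.

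For a child $c$ of $v$, we have $\phi_c=P_c\circ\phi_v$, where $P_c$ is the polynomial computed by the part of $H$ between $v$ and $c$. It satisfies $P_c(0)=0$, and its coefficients are polynomials in $\theta$. Its generic degree $D_c$ is the largest product of the degrees along a path from $v$ to $c$, since there is no cancellation when all the coefficients are positive. In particular, $p$ divides $D_c$.

\begin{lemma}[Distinct rotations]\label{lem:rot}
Let $c\ne c'$ be children of $v$. For some $\theta$, the polynomials $P_c,P_{c'}$ have degrees $D_c,D_{c'}$ and distinct rotations.
\end{lemma}
\begin{proof}
Let $H'$ be the subgraph of $H$ induced by the vertices dominated by $v$. A vertex other than $v$ that met every path from $v$ to $\{c,c'\}$ would dominate both $c$ and $c'$ and come after $v$, which is impossible. By Menger's theorem, there are paths from $v$ to $c$ and to $c'$ that share only $v$. They lie in $H'$, since otherwise $c$ or $c'$ could be reached from $o$ without passing through $v$.

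Call the edges of $H'$ leaving $v$ \emph{first edges}. Their polynomials occur on no other edge of $H'$. This is clear for $v=o$. For $v=(w,t)$, it suffices to show that $v$ dominates no copy $(w,t')$ with $t'<t$. Take a path from $o$ to $v$, stop it at its first copy of $w$, and shift it in time so that it ends at $(w,t')$. The shift decreases the times, so this path lies in $H$, and it avoids $v$.

Split $\theta$ into the coefficients $\alpha$ of the $\nu$ first edges and the remaining coefficients $\theta'$. Then $(P_c,P_{c'})=\Phi\circ u_\alpha$, where $u_\alpha:\C\to\C^\nu$ lists the polynomials of the first edges, and the polynomial map $\Phi:\C^\nu\to\C^2$ depends only on $\theta'$.

Assign distinct nonzero values to the vertices of $H'\setminus\{v\}$, and split each value equally among the outputs of the incoming edges. Interpolation at no more than $\mu$ points per polynomial gives $\theta'$ such that the edges other than the first edges produce these outputs, with derivative $1$ on the two paths and $0$ elsewhere. At the corresponding point, $d\Phi$ has rank two. Hence $\Phi$ is dominant for generic $\theta'$. Fix such a $\theta'$ for which the degrees $D_c,D_{c'}$ are attained for generic $\alpha$.

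There is a nonempty Zariski open set $O\subset\C^2$ over which the fibers of $\Phi$ have dimension $\nu-2$. So the set $Y=\{(u,u'):\Phi(u)=\Phi(u')\in O\}$ has codimension at least two in $\C^{2\nu}$. For distinct nonzero $x,x'$, the linear map $\alpha\mapsto(u_\alpha(x),u_\alpha(x'))$ is onto. The constructible set
\[
\{(\alpha,x,x'):x\ne x',\ xx'\ne0,\ (u_\alpha(x),u_\alpha(x'))\in Y\}
\]
therefore has dimension at most that of the space of $\alpha$. For generic $\alpha$, it contains only finitely many pairs $(x,x')$. Also, for generic $\alpha$, we have $\Phi(u_\alpha(x))\in O$ at $x=1$, and hence for all but finitely many $x$. A common rotation $\sigma$ would then give infinitely many pairs $(e^s,e^{\sigma(s)})$, a contradiction.
\end{proof}

The coefficients of $\sigma_c-\sigma_{c'}$ in powers of $e^{-s}$ are rational functions of $\theta$, regular where the degrees $D_c,D_{c'}$ are attained. Let $\Omega$ be the set of $\theta$ where all the degrees $D_c$ are attained and where, for each pair of children of one vertex, the first coefficient that is not identically zero does not vanish. By Lemma~\ref{lem:rot}, $\Omega$ is a nonempty Zariski open set, so it is connected and dense. On a compact subset of $\Omega$, the children of each inner vertex define a regular family.

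\begin{proposition}[Exceptional coefficients]\label{prop:analytic}
Let $B$ be the set of $\theta\in\Omega$ for which \eqref{eq:rel} has a nonzero entire solution. Near each point of $\Omega$, the set $B$ is the common zero set of a family of holomorphic functions.
\end{proposition}
\begin{proof}
Equation \eqref{eq:rel} is equivalent to the following system on the tree, where all the functions vanish at $0$:
\begin{equation}\label{eq:tree}
g_v=\sum_{c\text{ child of }v}g_c\circ P_c\quad\text{for every inner vertex }v,\qquad g_o=0.
\end{equation}
Fix $\theta_0\in\Omega$. Let $R$ be a radius from Lemma~\ref{lem:ext} that is valid for all inner vertices and all $\theta$ in a compact neighborhood of $\theta_0$.

\emph{Step 1: domains.} We process the inner vertices $v$ from the leaves to the root. Apply Lemma~\ref{lem:gauge} to the children $c$ of $v$ at $\theta_0$. Choose $r_v>r_0$ so large that each $W_c=\{\psi_c<r_v\}$ contains the disc $|y|<R$ and, if $c$ is inner, the compact set $Q_c$ defined when $c$ was processed.

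By (iii) and the implicit function theorem, the compact set $\{\psi_c=r_v\}$ is covered by finitely many open discs $I$ with the following property. There is a bounded holomorphic function $\zeta_I(y,\theta)$, for $y\in I$ and $\theta$ near $\theta_0$, such that $P_c(\zeta_I)=y$ and such that $P_{c'}(\zeta_I)$ stays in a fixed compact subset of $W_{c'}$ for every other child $c'$ of $v$. Let $Q_v$ be a compact set containing all the values of these functions $\zeta_I$.

\emph{Step 2: an operator.} Let $X$ be the Hilbert space of families $(g_c)_{c\ne o}$, with $g_c$ holomorphic and square integrable on $W_c$ and $g_c(0)=0$. Put $g_o=0$. Define $\LL(\theta)g$, in a finite direct sum of $L^2$ spaces, by the components
\begin{align}
&g_c+\sum_{c'\ne c}g_{c'}\circ P_{c'}\circ\zeta_I-g_v\circ\zeta_I&&\text{on }I\cap W_c,\label{eq:collar}\\
&\sum_cg_c\circ P_c-g_v&&\text{on a fixed small disc around }0.\label{eq:origin}
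\end{align}
Here $v$ runs over the inner vertices, $c$ and $c'$ over the children of $v$, and $I$ over the discs chosen for $c$.

An entire solution of \eqref{eq:tree} restricts to an element of $\ker\LL(\theta)$. Conversely, an element of the kernel satisfies \eqref{eq:tree} near $0$ by \eqref{eq:origin}. Lemma~\ref{lem:ext}, applied from the root to the leaves, shows that it is entire. Thus, near $\theta_0$, we have $\theta\in B$ if and only if $\LL(\theta)$ is not injective.

Write $\LL(\theta)=A+C(\theta)$, where $A$ keeps only the first terms $g_c$ of \eqref{eq:collar}. Every other term evaluates a function on a fixed compact subset of its domain, at a point that depends holomorphically on $\theta$. By Montel's theorem and the Cauchy estimates, $C(\theta)$ is compact and is holomorphic in operator norm.

The operator $A$ is bounded below. Indeed, for $r<r_v$ close to $r_v$, the discs $I$ cover $\{r\le\psi_c\le r_v\}$. The mean value inequality bounds $|g_c|$ on the compact set $\{\psi_c=r\}$ by a constant times $\|Ag\|$. The maximum principle extends this bound to $\{\psi_c\le r\}$, and the rest of $W_c$ is covered by the discs. As a compact perturbation of an operator that is bounded below, $\LL(\theta_0)$ has closed range and a finite-dimensional kernel $X_0$.

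\emph{Step 3: finite-dimensional reduction.} We apply the Lyapunov--Schmidt reduction. Let $\Pi$ be the orthogonal projection onto the range of $\LL(\theta_0)$. For $\theta$ near $\theta_0$, the restriction $\Lambda(\theta)$ of $\Pi\LL(\theta)$ to $X_0^\perp$ is an isomorphism onto this range. The holomorphic family of maps
\[
J(\theta)g=g-\Lambda(\theta)^{-1}\Pi\LL(\theta)g,\qquad g\in X_0,
\]
sends $X_0$ isomorphically onto $\ker\Pi\LL(\theta)$. If $X_0=0$, then $B$ is empty near $\theta_0$. Otherwise, let $e_1,\dots,e_\ell$ be a basis of $X_0$. The operator $\LL(\theta)$ fails to be injective exactly when the vectors $\LL(\theta)J(\theta)e_j$ are linearly dependent. This happens exactly when $\det[\lambda_k(\LL(\theta)J(\theta)e_j)]=0$ for all continuous linear functionals $\lambda_1,\dots,\lambda_\ell$. These determinants are holomorphic in $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
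The last statement follows from Propositions~\ref{prop:C1} and~\ref{prop:C2}. Assume (C1) and (C2), and fix $i$. Since the degrees are at least $4\mu\Delta^2$, Hermite interpolation by polynomials without constant terms gives a vector $\theta^*$ with the data of Lemma~\ref{lem:data}. By Lemma~\ref{lem:contr}, equation \eqref{eq:rel} has no nonzero entire solution for $\theta$ in a complex neighborhood of $\theta^*$. This neighborhood meets $\Omega$, so $B\ne\Omega$.

By Proposition~\ref{prop:analytic} and the identity theorem, both $B$ and its interior are closed in $\Omega$. Since $\Omega$ is connected, the interior is empty. Thus, in a ball around each real point of $\Omega$, the set $B$ lies in the zero set of a nonzero holomorphic function, whose real zeros have measure zero. The real points of $\Omega\setminus B$ therefore form an open set of full measure.

The projection of this set onto the edge coefficients is open, and it has full measure by Fubini's theorem. Intersect these projections over all $i$, and remove the vectors in which a leading coefficient vanishes. For each remaining network and each $i$, some real probing polynomials make $g=0$ the only entire solution of \eqref{eq:rel}. The network is therefore identifiable in $\Fent$.
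\end{proof}

\subsection{Consequences and examples}

\begin{corollary}[Equal delays and layered digraphs]\label{cor:sym}
Suppose that no edge has the same delay as another walk with the same start and end. This holds for every digraph with equal delays, and for arbitrary delays if edges only go from each layer to the next. Then \textup{(C1)} alone is necessary and sufficient for the generic identifiability described in Theorems~\ref{thm:main} and~\ref{thm:open}.
\end{corollary}
\begin{proof}
Under (C1), each $(j,m_{i,j})$ has a predecessor. If $(\ell,m_{i,\ell})\in S_i$ dominated it, there would be a walk from $\ell$ to $i$ through $j$ with at least two edges and total delay $m_{i,\ell}$. So (C2) holds.
\end{proof}

Condition (C1) is unchanged when we reverse the edges and exchange excitations with measurements. For the digraphs of Corollary~\ref{cor:sym}, the symmetry between excitation and measurement therefore holds generically, although it fails for the cubic monomials of \cite[Example~2]{VH}. With full measurement, it suffices to excite the sources of a DAG, or any one node of a strongly connected digraph.

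\begin{example}[One actuator instead of $\Delta$]\label{ex:fan}
Join a source to $\Delta\geq2$ middle nodes, and join all of them to one sink, with equal delays. Vertex-disjoint paths require $\Delta$ excited nodes. By Corollary~\ref{cor:sym}, for almost every polynomial network with admissible degrees, it suffices to excite the source and measure the other nodes. For $\Delta=2$, which is the digraph of \cite[Example~2]{VH}, every odd common degree $d\ge17$ is admissible.

If instead the functions leaving the source have degrees less than $\Delta$, they satisfy a nontrivial linear relation with coefficients $\lambda_j$. Adding $\lambda_jx$ to the functions entering the sink gives an equivalent network. So the degree bound in Theorem~\ref{thm:main} must grow at least linearly with $\Delta$.
\end{example}

\begin{example}[The role of the class and of genericity]
Take $\Delta=2$ in Example~\ref{ex:fan}, with source $1$ and sink $4$. Let $f_{2,1}$ and $f_{3,1}$ be polynomials of odd degree with positive derivative, which is an open condition. Their inverses are real analytic on $\R$, and the functions $f_{4,2}+\lambda f_{2,1}^{-1}$ and $f_{4,3}-\lambda f_{3,1}^{-1}$ give an equivalent network. Hence $\Fent$ cannot be replaced by $\Fan$ in Theorem~\ref{thm:main}.

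Moreover, any finite lists of initial Taylor coefficients with $f_{2,1}'(0)\ne0$ can be completed so that $f_{3,1}=h\circ f_{2,1}$ for a polynomial $h$. Then \eqref{eq:rel} has a nonzero polynomial solution. So the identifiability of this network cannot be detected by the notion of genericity of \cite[Definition~4]{VHpath}, in which finitely many Taylor coefficients are generic and the others are arbitrary.
\end{example}

\begin{remark}[Surjective functions]\label{rem:surj}
Suppose that the classes are restricted to surjective functions, as in \cite{VH}. The positive part of Theorem~\ref{thm:main} remains true for odd admissible degrees, since there are fewer competitors. The implication from 2) to 3) in Theorem~\ref{thm:open} also remains true, since its proof uses surjective approximations. Conversely, the modifications in Proposition~\ref{prop:C1} preserve surjectivity. For almost every polynomial network with odd degrees, each nonzero $h_\ell$ in Proposition~\ref{prop:C2} has odd degree, so the modified functions are surjective for all but finitely many $\lambda$. Thus, for odd admissible degrees, \textup{(C1)} and \textup{(C2)} are necessary and sufficient for almost every polynomial network to be identifiable among surjective entire functions.
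\end{remark}

\section{Conclusions}

We characterized the digraphs, delays and identification patterns for which an additive network of analytic nonlinear functions can be identifiable. The conditions allow cycles and require no vertex-disjoint paths. When they hold, an open dense set of networks is identifiable, and almost every polynomial network with admissible degrees is identifiable among all networks of entire functions.

Two questions about the degrees remain open. We do not know whether the common prime factor, which is used only to obtain the continuation property of Section~\ref{sec:cont}, can be dispensed with. Also, for $\mu=1$, there is a gap between the lower bound $\Delta$ of Example~\ref{ex:fan} and our bound $4\Delta^2$. Edge functions that depend on several delayed outputs are a further natural case to consider.

\begin{thebibliography}{99}

\bibitem{HGB} J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, 2019.

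\bibitem{BGH} A.~S. Bazanella, M.~Gevers, and J.~M. Hendrickx, ``Network identification with partial excitation and measurement,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.

\bibitem{VHstatic} R.~Vizuete and J.~M. Hendrickx, ``Nonlinear network identifiability: The static case,'' arXiv:2309.06854.

\bibitem{VHfull} R.~Vizuete and J.~M. Hendrickx, ``Nonlinear network identifiability with full excitations,'' arXiv:2405.07636.

\bibitem{VH} R.~Vizuete and J.~M. Hendrickx, ``Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement,'' arXiv:2409.03559.

\bibitem{VHpath} R.~Vizuete and J.~M. Hendrickx, ``Path-based conditions for the identifiability of non-additive nonlinear networks with full measurements,'' arXiv:2510.20537.

\bibitem{VaH} M.~Vanelli and J.~M. Hendrickx, ``Local identifiability of networks with nonlinear node dynamics,'' arXiv:2412.08472.

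\bibitem{HS} L.~J. Hansen and H.~S. Shapiro, ``Graphs and functional equations,'' \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, vol.~18, pp.~125--146, 1993.

\bibitem{Ly} S.~A. Lysenko, ``On the functional equation $f(p(z))=g(q(z))$, where $p$ and $q$ are `generalized' polynomials and $f$ and $g$ are meromorphic functions,'' \emph{Izv. Math.}, vol.~60, no.~5, pp.~963--984, 1996.

\bibitem{KMMM} K.~Kohn, G.~L. Marchetti, A.~Massarenti, and M.~Mella, ``Linear independence of polynomial compositions and identifiability of deep neural networks,'' arXiv:2608.27113.

\bibitem{AGG} M.~Akian, S.~Gaubert, and A.~Guterman, ``Tropical polyhedra are equivalent to mean payoff games,'' \emph{Int. J. Algebra Comput.}, vol.~22, no.~1, 2012.

\end{thebibliography}

\end{document}
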